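\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Perfect Dependence Seen through Projections:\\ Sharp Thresholds for the Sup-norm Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we ask whether perfect dependence between two random elements $X$ and $Y$ must show in the joint densities of their projections. The question comes from a problem of Bhar and Dhar about their criterion $T$, which is the largest sup-norm gap between such a density and the product of its marginals. Fix two nondegenerate Gaussian laws on $\R^d$, and let $Y=F(X)$, where $F$ is a $C^\alpha$ diffeomorphism carrying one law to the other. For $1\le\alpha\le2$ and projections of dimension $m$, we prove a dichotomy. If $d\le m(1+\alpha)$, the criterion is infinite for every $F$. If $d>m(1+\alpha)$, it is arbitrarily small for suitable $F$. For $m=1$ and $d\ge5$, such an $F$ can be infinitely differentiable. In these cases a diffeomorphism can also imitate any nondegenerate joint Gaussian law with the given marginals, uniformly over all projected densities. In infinite dimension, $T$ takes only the values $0$ and $\infty$, and its standardized version can be arbitrarily small for two Brownian motions related by a homeomorphism of $L_2([0,1])$.
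\end{abstract}

\section{Introduction}

\subsection{Key Ideas and Literature Review}

Two random elements of a separable Hilbert space $\cH$ are independent exactly when all pairs of their one-dimensional projections are independent. \citet{BD} built a test on this fact, using the criterion
\begin{equation}\label{T}
T=\sup_{\|l_1\|=\|l_2\|=1}\ \sup_{s,t\in\R}\left|f_{(\langle l_1,X\rangle,\langle l_2,Y\rangle)}(s,t)-f_{\langle l_1,X\rangle}(s)f_{\langle l_2,Y\rangle}(t)\right|.
\end{equation}
In their closing section they suggest rescaling $T$ into a measure of association, and they ask what kind of perfect dependence corresponds to its largest value. Since \citet{Renyi}, a measure of association has been expected to take its largest value when $Y$ is a function of $X$. The coefficients of \citet{DSS} and \citet{Chatterjee} do so; see \citet{HS} for functional data. It is therefore natural to ask whether projections can measure the strength of dependence, besides detecting its presence.

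A classical obstruction is known for the weak topology. \citet{KS} showed that perfectly dependent pairs can converge in distribution to an independent pair. \citet{BG} obtained such approximations with volume preserving diffeomorphisms in dimension at least two, and \citet{BuD} discuss the consequences for Chatterjee's coefficient. This obstruction does not apply to \eqref{T}, which compares densities in the worst pair of directions at arbitrarily fine resolution. For continuous real random variables, every functional relation gives $T=\infty$.

The same question arises for sliced and max-sliced mutual information \citep{GG,TGG}. \citet{Semenenko} showed that the version averaged over directions can saturate while the dependence grows. That does not decide whether \emph{some} pair of directions must reveal a deterministic relation.

The closest mathematical work is in fractal geometry. \citet{PR} and \citet{SS} exhibited singular random measures whose projections have continuous densities simultaneously over whole families of directions. We use the martingale method of the latter paper. \citet{Ekstrom} used random diffeomorphisms of the line to obtain Fourier decay. In our problem the measure has to lie on the graph of a diffeomorphism and have both marginals prescribed. We know of no earlier result on projected densities under these constraints.

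\subsection{Contributions}

The first contribution is an exact threshold. Take projections of dimension $m$, so that $m=1$ is the case \eqref{T}. Fix marginal laws on $\R^d$ which are Gaussian, or smooth deformations of a Gaussian law in the sense of condition (A1) below. For $1\le\alpha\le2$, the infimum of the criterion over $C^\alpha$ diffeomorphic relations is $\infty$ when $d\le m(1+\alpha)$, and it is $0$ otherwise. Thus a $C^1$ diffeomorphism can hide from \eqref{T} if and only if $d\ge3$, and a $C^2$ diffeomorphism can do so if and only if $d\ge4$.

The second contribution is that further smoothness soon stops mattering. For the same marginals, $C^\infty$ diffeomorphisms can hide from \eqref{T} in every dimension $d\ge5$. Wherever we hide a relation, we can also make it imitate any joint law with those marginals which has a continuous and sufficiently decaying density. For $m=1$, the only case left undecided is $d=4$ with $\alpha\ge3$.

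The third contribution concerns infinite dimension. There $T=\infty$ for every dependent pair, so no rescaling of $T$ can grade dependence. Standardizing the projections does not give a satisfactory measure either. For every nondegenerate Gaussian element we construct a perfectly dependent copy whose standardized criterion is as small as desired.

\subsection{Challenges}

If $F$ is affine on a ball, however small, one pair of projections has a singular component and $T=\infty$. A hidden relation must therefore be curved or rough everywhere, while matching the marginals exactly. We compose small random flows at all dyadic scales, each preserving the Gaussian measure (Lemmas \ref{det} and \ref{onepoint}). The use of ever finer corrugations recalls \citet{Nash}.

The second challenge is that a relation close to independence has large derivatives, which would spoil any estimate depending on them. We perturb $X$ and $Y$ separately. The resulting estimate uses only the marginals and holds for every joint law (Lemma \ref{steps}).

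The third challenge is to stop after finitely many scales, as a $C^\infty$ map requires. We insert a periodic pattern whose singularities are mild in all directions at once. A count of codimensions produces such a pattern from dimension five onwards (Lemma \ref{seed}).

\subsection{Applications}

The results apply to any coefficient which is continuous for uniform convergence of all projected densities. For $1\le\alpha\le2$ and marginals as above, such a coefficient can equal zero at independence and one at all $C^\alpha$ diffeomorphic relations exactly when $d\le m(1+\alpha)$. In particular, two standard Gaussian vectors in $\R^5$ can determine each other smoothly while their max-sliced mutual information is arbitrarily small.

\subsection{Organization of the Article}

Section \ref{Meth} defines the criterion and states the theorems. Section \ref{MA} draws the consequences for measures of association, and Section \ref{CR} lists what remains open. All proofs are in Section \ref{TD}.

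\section{Methodology}\label{Meth}

Throughout, $\cH$ is a real separable Hilbert space and $\cL(\cdot)$ denotes the law of a random element. A coupling of $\mu$ and $\nu$ is a joint law with these marginals.

\subsection{The Criterion}

For $1\le m\le\dim\cH$, let $\mathcal P_m$ be the set of maps $x\mapsto(\langle l_1,x\rangle,\dots,\langle l_m,x\rangle)$ with $l_1,\dots,l_m$ orthonormal. Given a finite signed measure $\sigma$ on $\cH\times\cH$, write $\sigma_{P,Q}$ for its image under $(x,y)\mapsto(Px,Qy)$. Put
\[
\|\sigma\|_m=\sup_{P,Q\in\mathcal P_m}\left\|\frac{d\sigma_{P,Q}}{ds\,dt}\right\|_{L_\infty(\R^{2m})},
\]
with the value $\infty$ if some $\sigma_{P,Q}$ has no density. Our criterion is
\[
T_m(X,Y)=\|\cL(X,Y)-\cL(X)\otimes\cL(Y)\|_m .
\]
It vanishes only under independence, and $T_1$ is \eqref{T} with essential suprema in $s$ and $t$.

\begin{proposition}\label{zeroinf}
If $\cH$ is infinite dimensional and $X$ and $Y$ are not independent, then $T_1(X,Y)=\infty$.
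\end{proposition}

The reason is that unit vectors can give projections of arbitrarily small scale. One can respond by retaining finitely many coordinates, as Bhar and Dhar do in their test statistic, or by standardizing the projections. We treat these in turn.

\subsection{Perfect Dependence in Finite Dimension}

Let $\cH=\R^d$. For $\alpha\ge1$, a map is of class $C^\alpha$ if it has continuous derivatives of order $\lfloor\alpha\rfloor$ which, for non-integer $\alpha$, are locally H\"older of order $\alpha-\lfloor\alpha\rfloor$. We begin with the range in which perfect dependence is always visible.

\begin{theorem}\label{visible}
Let $X$ and $Y=F(X)$ be absolutely continuous random vectors in $\R^d$. Let $1\le\alpha\le2$ and $d\le m(1+\alpha)$. Suppose that $F$ is locally Lipschitz and, if $\alpha>1$, that $\nabla F$ is locally H\"older of order $\alpha-1$. Then $\|\cL(X,Y)\|_m=\infty$.
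\end{theorem}

For the opposite direction we assume the following. Here $\gamma$ denotes both the standard Gaussian law on $\R^d$ and its density.

\medskip
\noindent(A1) The laws $\mu$ and $\nu$ are the images of $\gamma$ under $C^\infty$ diffeomorphisms $A$ and $B$ of $\R^d$. Every derivative of positive order of $A$, $B$, $A^{-1}$ and $B^{-1}$ is bounded.

\medskip
\noindent(A2) The law $\pi_*$ is a coupling of $\mu$ and $\nu$. It has a continuous density bounded by a multiple of $(1+|x|+|y|)^{-2d}$.

\begin{remark}
Condition (A1) covers all nondegenerate Gaussian laws. By the argument of \citet{Moser}, it also covers every smooth positive density which is Gaussian outside a compact set. Under (A1), the product $\mu\otimes\nu$ satisfies (A2). So does any nondegenerate Gaussian coupling. Condition (A2) implies $\|\pi_*\|_m<\infty$.
\end{remark}

\begin{theorem}\label{invisible}
Assume (A1), (A2) and one of the following:
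\begin{enumerate}
\item[(i)] $1\le\alpha<d/m-1$;
\item[(ii)] $\alpha=\infty$, and either $m=1$ and $d\ge5$, or $d\ge4m+2\sqrt d$.
\end{enumerate}
Let $X\sim\mu$. For every $\varepsilon>0$ there is a $C^\alpha$ diffeomorphism $F$ of $\R^d$ such that
\[
F(X)\sim\nu\qquad\text{and}\qquad\|\cL(X,F(X))-\pi_*\|_m<\varepsilon .
\]
\end{theorem}

Taking $\pi_*=\mu\otimes\nu$ in the two theorems gives the threshold.

\begin{corollary}\label{dich}
Assume (A1), and let $X\sim\mu$ and $1\le\alpha\le2$. As $F$ ranges over the $C^\alpha$ diffeomorphisms with $F(X)\sim\nu$,
\[
\inf_F T_m(X,F(X))=\begin{cases}\infty&\text{if }d\le m(1+\alpha),\\ 0&\text{if }d>m(1+\alpha).\end{cases}
\]
\end{corollary}

Table \ref{tab} collects what the theorems say about the original criterion.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}\hline
smoothness&$d\le2$&$d=3$&$d=4$&$d\ge5$\\ \hline
$1\le\alpha<2$&$\infty$&$0$&$0$&$0$\\
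$2\le\alpha<3$&$\infty$&$\infty$&$0$&$0$\\
$3\le\alpha\le\infty$&$\infty$&$\infty$&open&$0$\\ \hline
\end{tabular}
\caption{\it The infimum of $T$ over $C^\alpha$ diffeomorphic relations, under (A1).}\label{tab}
\end{table}

The method also shows that, when $d>2m$, an infinite value of the criterion can always be removed by a slight change of coordinates.

\begin{theorem}\label{every}
Assume (A1) and $d>2m$. Let $X\sim\mu$ and $Y\sim\nu$ have an arbitrary joint law. There are $C^1$ diffeomorphisms $F_1$ and $F_2$, preserving $\mu$ and $\nu$ respectively and arbitrarily close to the identity in the uniform $C^1$ norm, such that $T_m(F_1(X),F_2(Y))<\infty$.
\end{theorem}

\begin{remark}
The condition $d>2m$ cannot be relaxed. To see this, take $Y=B(A^{-1}(X))$ and apply Theorem \ref{visible} with $\alpha=1$ to the pair $(F_1(X),F_2(Y))$.
\end{remark}

\subsection{Perfect Dependence in Infinite Dimension}\label{Inf}

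Let $X=\sum_{i\ge1}\sqrt{\lambda_i}\,Z_ie_i$. Here $(e_i)$ is an orthonormal basis of $\cH$, the $Z_i$ are independent standard normal variables, and $\lambda_1\ge\lambda_2\ge\dots>0$ are summable. For $Y$ with the same law, define $T_m^\circ(X,Y)$ in the same way as $T_m$, but with the projections ranging over all tuples $l_1,\dots,l_m\in\cH$ for which $(\langle l_i,X\rangle)_{i\le m}$ is standard normal.

Fix an integer $M\ge2$ and cut $(Z_i)$ into consecutive blocks $g_1,g_2,\dots\in\R^M$. A Haar distributed element of $SO(M)$ is a continuous function of $k=M(M-1)/2$ independent Euler angles; see \citet{DFo}. Quantile transforms therefore give a continuous function $R=R(|g_1|,\dots,|g_k|)$ which is Haar distributed. Let $Y_M$ be obtained from $X$ by replacing every block $g_j$ with $Rg_j$.

\begin{theorem}\label{hilbert}
The element $Y_M$ has the law of $X$, and each of $X$ and $Y_M$ is a measurable function of the other. For every $m$,
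\[
T_m^\circ(X,Y_M)\to0\quad\text{as }M\to\infty.
\]
If $\sup_i\lambda_i/\lambda_{i+1}<\infty$, as for Brownian motion in $L_2([0,1])$, then $Y_M=F(X)$ for a homeomorphism $F$ of $\cH$.
\end{theorem}

\begin{remark}
The example rests on the classical fact that a few coordinates of a high dimensional sphere are nearly Gaussian \citep{DF}. Projections carry almost no information about the block norms, and those norms determine the rotation.
\end{remark}

\section{Measures of Association}\label{MA}

Fix $\mu$ and $\nu$. Call a real function $\mathcal M$ of their couplings an \emph{$m$-projection coefficient} if $\mathcal M(\mu\otimes\nu)=0$ and $\mathcal M$ is continuous at $\mu\otimes\nu$ for $\|\cdot\|_m$. This requires only that $\mathcal M$ be small when all projected densities are uniformly close to products.

\begin{corollary}\label{nogo}
Assume (A1) and $1\le\alpha\le2$. There is an $m$-projection coefficient equal to one at every $C^\alpha$ diffeomorphic relation if and only if $d\le m(1+\alpha)$. In that case $T_m/(1+T_m)$, read as $1$ when $T_m=\infty$, is such a coefficient. For $m=1$ and $d\ge5$, there is none even if only $C^\infty$ relations are considered.
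\end{corollary}

This is immediate from Corollary \ref{dich} and Theorem \ref{invisible}(ii). The next statement concerns the mutual information $I$.

\begin{corollary}\label{MI}
Under (i) or (ii) of Theorem \ref{invisible}, for every $\varepsilon>0$ there are standard Gaussian vectors $X$ and $Y$ in $\R^d$, related by a $C^\alpha$ diffeomorphism, such that
\[
\sup_{P,Q\in\mathcal P_m}I(PX;QY)<\varepsilon .
\]
The same inequality holds for the pair $(X,Y_M)$ of Theorem \ref{hilbert} when $M$ is large.
\end{corollary}

\section{Concluding Remarks}\label{CR}

The largest value of $T$ does not characterize perfect dependence. In infinite dimension it is attained by every dependent pair. In finite dimension, mixing a law having $T=\infty$ with the product of its marginals leaves $T$ infinite. What can survive is the implication from perfect dependence to $T=\infty$. Table \ref{tab} shows where this holds, and that where we disprove it, $T$ is not even bounded away from zero.

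We have not decided the case $m=1$, $d=4$, $\alpha\ge3$. Our proof would give the value $0$ there if the pattern of Lemma \ref{seed} existed in $\R^4$, but the count of codimensions does not provide it. For $m\ge2$, the range in Theorem \ref{invisible}(ii) is not claimed to be sharp. We have not treated homeomorphisms of regularity below one. Finally, the maps in Theorem \ref{invisible} depend on $\varepsilon$, and we give no bound on how fast their derivatives grow as $\varepsilon\to0$.

\section{Appendix A : Technical Details}\label{TD}

The letters $C$ and $c$ denote positive constants which may change from line to line.

\pf{Proposition \ref{zeroinf}} Let $Y'$ be a copy of $Y$ independent of $X$. The characteristic functionals of $(X,Y)$ and $(X,Y')$ differ. Hence there are unit vectors $l_1,l_2$ and a continuous compactly supported function $\varphi$ with
\[
\Delta:=E\varphi(\langle l_1,X\rangle,\langle l_2,Y\rangle)-E\varphi(\langle l_1,X\rangle,\langle l_2,Y'\rangle)\ne0.
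\]
Take an orthonormal sequence $(e_j)$ orthogonal to $l_1$ and $l_2$, and let $0<\tau<1$. The unit vectors $l_{i,j}=\tau l_i+\sqrt{1-\tau^2}\,e_j$ satisfy $\langle l_{i,j},x\rangle\to\tau\langle l_i,x\rangle$ for every $x$. Integrate $\varphi(\cdot/\tau)$ against the two laws projected along $l_{1,j},l_{2,j}$, and let $j\to\infty$. This gives $|\Delta|\le T_1\tau^2\int|\varphi|$. Since $\tau$ is arbitrary, $T_1=\infty$.\done

\pf{Theorem \ref{visible}} Suppose that $\|\cL(X,Y)\|_m<\infty$, and let $p$ be the density of $X$. The map $F$ is differentiable almost everywhere. By the area formula, the points where $\nabla F$ is singular have a null image, so they have probability zero. We can thus choose a Lebesgue point $x_0$ of $p$ with $p(x_0)>0$ at which $L=\nabla F(x_0)$ exists and is invertible. After translations, $x_0=F(x_0)=0$. Write $F(x)=Lx+\Delta(x)$.

First let $d\le2m$. Fix $Q\in\mathcal P_m$ and write $QL=UP$, with $P\in\mathcal P_m$ and $U$ an $m\times m$ matrix. If $|X|\le r$, then $|PX|\le r$ and $|QY-UPX|=o(r)$. So $(PX,QY)$ lies in a set of volume $o(r^{2m})$ with probability at least $cr^d$. This is a contradiction.

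Now let $d>2m$. Then $\alpha>1$, and $|\Delta(x)|\le C|x|^\alpha$ for $|x|\le1$. We average over projections, as in \citet{Kaufman}. Let $\Gamma$ be an $m\times d$ standard Gaussian matrix independent of $X$, and put
\[
\mathcal E_\tau=\{|\Gamma LX|_\infty\le\tau,\ |\Gamma Y|_\infty\le2\tau\}.
\]
Given $\Gamma$, the density of $(\Gamma LX,\Gamma Y)$ is at most $C/\det(\Gamma\Gamma^\top)$. This determinant is distributed as a product of independent chi-squared variables with $d,\dots,d-m+1\ge3$ degrees of freedom, so its reciprocal is integrable. Hence $\Pr(\mathcal E_\tau)\le C\tau^{2m}$.

By the inequality of \citet{Sidak}, the centred Gaussian measure of a symmetric box is at least the product of its marginal probabilities. For $\tau^{1/\alpha}\le|x|\le1$ it gives
\[
\Pr(|\Gamma Lx|_\infty\le\tau,\ |\Gamma\Delta(x)|_\infty\le\tau)\ge c\,\tau^{2m}|x|^{-m(1+\alpha)}.
\]
Integrating in $x$ and letting $\tau\to0$, we get $\int_{|x|\le1}|x|^{-m(1+\alpha)}p(x)\,dx<\infty$. But the shell $r/2<|x|\le r$ has probability at least $cr^d$ for all small $r$, and $m(1+\alpha)\ge d$. So the integral diverges.\done

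\subsection*{Random diffeomorphisms}

The next four lemmas prepare the proofs of Theorems \ref{invisible} and \ref{every}. Assume (A1) and $d>2m$, and fix
\[
1<\beta<\min\{2,\,d/(2m)\}.
\]
Let $r_n=2^{-n}$ and let $n_0$ be large. Call a sequence $(a_n)_{n\ge n_0}$ \emph{admissible} if $a_{n_0}=r_{n_0}^\beta$ and $0\le a_{n+1}\le2^{-\beta}a_n$. Unless stated otherwise, constants do not depend on $n_0$, on the admissible sequence or on the coefficients introduced next.

Choose smooth divergence free fields $V_1,\dots,V_d$, supported in $[-2,2]^d$, such that $V_i$ equals the $i$th coordinate vector $e_i$ on $[-1,1]^d$. For example, take $V_i=\partial_j(\chi x_j)e_i-\partial_i(\chi x_j)e_j$ with $j\ne i$ and a cutoff $\chi$. Let the \emph{coefficients} $\xi_{n,z}\in\R^d$, for $n\ge n_0$ and $z\in r_n\Z^d$, be independent with a common smooth density compactly supported in the open unit ball. We call $n$ the level of $\xi_{n,z}$. Define
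\[
W_n(x)=a_n\sum_{z\in r_n\Z^d}w_z(x)\sum_{i=1}^d\xi_{n,z,i}\,V_i\Big(\frac{x-z}{r_n}\Big),\qquad w_z(x)=e^{-|z|}\frac{\gamma(z)}{\gamma(x)}.
\]
Let $\Phi_n$ be the time one flow of $W_n$, and put
\[
\Phi_{<n}=\Phi_{n_0}\circ\dots\circ\Phi_{n-1},\qquad\Phi=\lim_{n\to\infty}\Phi_{<n}.
\]
Finer levels thus act first, and $\Phi_{<n_0}$ is the identity.

\begin{lemma}\label{det}
The following hold for all values of the coefficients.
\begin{enumerate}
\item[(a)] For $n_0\le k\le l\le\infty$, the composition of the levels $k,\dots,l$ preserves $\gamma$ and moves points by at most $Ca_k$. It differs from the identity by a map with Lipschitz constant at most $Cr_{n_0}^{\beta-1}$.
\item[(b)] For $j\ge2$, $\|\nabla^j\Phi_{<n+1}\|_\infty\le C_j\sum_{k=n_0}^na_kr_k^{-j}$.
\item[(c)] If $a_n=O(r_n^\alpha)$ for a non-integer $\alpha>1$, then $\Phi$ is a $C^\alpha$ diffeomorphism. This always applies with $\alpha=\beta$.
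\end{enumerate}
\end{lemma}

\pf{Lemma \ref{det}} On the support of the term indexed by $z$ we have $|x-z|\le1/2$, and so
\begin{equation}\label{w}
e^{-3|z|/2}\le w_z(x)\le Ce^{-|z|/2}.
\end{equation}
Differentiating $w_z$ costs only powers of $1+|z|$. Hence $\|\nabla^jW_n\|_\infty\le C_ja_nr_n^{-j}$ for $j\ge0$. Rescaling space by $r_n$ shows that $\Phi_n-\mathrm{id}$ obeys bounds of the same form. The field $\gamma W_n$ is divergence free, so $\Phi_n$ preserves $\gamma$. Since $\sum_na_n/r_n\le Cr_{n_0}^{\beta-1}$, part (a) follows.

Let $M_j(n)=\|\nabla^j\Phi_{<n+1}\|_\infty$. The chain rule gives
\[
M_j(n)\le\Big(1+C_j\frac{a_n}{r_n}\Big)M_j(n-1)+C_j\frac{a_n}{r_n}\sum_{i=1}^{j-1}M_i(n-1)\,r_n^{i-j}.
\]
By (a) and induction on $j$, we have $M_i(n-1)\le C_ir_n^{1-i}$ for $i<j$. The last term is then at most $C_ja_nr_n^{-j}$, which proves (b).

For (c), take an integer $j>\alpha$. Comparing $\Phi$ with $\Phi_{<n}$, where $r_n\asymp|h|$, shows that the $j$th differences of $\Phi-\mathrm{id}$ with step $h$ are $O(|h|^\alpha)$. For non-integer $\alpha$ this gives $\Phi\in C^\alpha$. By (a), $\Phi$ is a global diffeomorphism.\done

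\begin{lemma}\label{onepoint}
Let $a_n>0$. Fix the coefficients of the levels below $n$, and leave the others random. For $x\in\R^d$ and $P\in\mathcal P_m$, the vector $PA\Phi(x)$ has a density $p^n_x(P,\cdot)$ with
\begin{equation}\label{pbound}
p^n_x(P,s)\le Ce^{C|x|}a_n^{-m}\,1\{|s-PA\Phi_{<n}(x)|\le Ca_n\}.
\end{equation}
This density is locally Lipschitz in $(x,P,s)$, with local constant at most $Ce^{C|x|}a_n^{-C}$.
\end{lemma}

\pf{Lemma \ref{onepoint}} The support condition follows from Lemma \ref{det}(a). Condition on the levels above $n$. They send $x$ to a point $x'$ which is a $2$-Lipschitz function of $x$. Choose $z\in r_n\Z^d$ with $|x'-z|_\infty<3r_n/4$; the same $z$ serves for all nearby $x'$. Condition also on the coefficients of level $n$ other than $\xi=\xi_{n,z}$.

The trajectory of $x'$ under $W_n$ has length at most $Ca_ne^{-|z|/2}$. It stays in $z+r_n[-1,1]^d$, where $\partial_\xi W_n=a_nw_zI$. Along it, $w_z$ changes by a factor $1+O(a_n)$. Put $b=a_nw_z(x')$. The variational equation and Lemma \ref{det}(a) give
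\[
\partial_\xi\,\Phi_{<n}(\Phi_n(x'))=b\,\big(I+O(r_{n_0}^{\beta-1})\big),\qquad|\xi|\le1.
\]
Thus $H(\xi)=A\Phi_{<n}\Phi_n(x')$ is injective on the unit ball, and $H/b$ is bi-Lipschitz with a fixed constant. The vector $H(\xi)$ has a density at most $Cb^{-d}$, supported in a ball of radius $Cb$. Its projected densities are at most $Cb^{-m}$. By \eqref{w}, $b\ge ca_ne^{-2|x|}$.

The derivatives of $H$ in $(\xi,x')$ of orders one and two are at most $Ca_n^{-C}$. By the change of variables formula, the density of $H(\xi)$ is therefore Lipschitz in its argument and in $x'$, with constant at most $Cb^{-C}$. Integrating over the fibres of $P$ gives the corresponding bound for the projected density, with an extra factor $C(1+|x|)$ for the dependence on $P$. Averaging over the conditioning completes the proof.\done

Write $\theta=(P,Q,s,t)\in\mathcal P_m^2\times\R^{2m}$, and let $\|\cdot\|$ be the supremum over $\theta$. The next lemma is the concentration step of \citet{SS}, in the form needed here.

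\begin{lemma}\label{conc}
Let $0<\eta\le1$ and $L\ge1$. Let $f=\sum_Kf_K$ be a countable sum of random functions of $\theta$. Suppose that the terms can be divided into at most $L$ classes, with independent terms within each class. Suppose also that, surely,
\[
0\le f_K\le Lr^\eta,\qquad(|s|+|t|)f(\theta)\le Lr^{-L},\qquad|f(\theta)-f(\theta')|\le Lr^{-L}|\theta-\theta'|^\eta,
\]
the last for $|\theta-\theta'|\le1$. If $r$ is sufficiently small in terms of $\eta$, $L$ and $d$, then with positive probability
\[
\|f-Ef\|\le r^{\eta/3}(1+\|Ef\|).
\]
\end{lemma}

\pf{Lemma \ref{conc}} The last two hypotheses pass to $Ef$. So it suffices to prove the bound, with half the tolerance, on a deterministic set of at most $r^{-C}$ points. At each point, the sum over one class has variance at most $Lr^\eta\|Ef\|$. By Bernstein's inequality, it deviates from its mean by more than $r^{\eta/3}(1+\|Ef\|)/(2L)$ with probability at most $2\exp(-cr^{-\eta/3})$. Apply a union bound.\done

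Let $\Psi$ be an independent copy of $\Phi$. Let $q^n_y(Q,t)$ be the density of $QB\Psi(y)$ given by Lemma \ref{onepoint}. For a coupling $\varpi$ of $\gamma$ with itself, put
\[
f_{k,l}(\theta)=\int p^k_x(P,s)\,q^l_y(Q,t)\,d\varpi(x,y).
\]
If $(Z,Z')\sim\varpi$ is independent of the coefficients, this is the density of $(PA\Phi(Z),QB\Psi(Z'))$ given the levels of $\Phi$ below $k$ and the levels of $\Psi$ below $l$.

Say that \emph{level $n$ can be fixed with error $\epsilon$} if the following holds for all values of the lower levels. One can choose the level $n$ coefficients of $\Phi$, and then those of $\Psi$, so that
\[
\|f_{n+1,n}-f_{n,n}\|\le\epsilon(1+\|f_{n,n}\|),\qquad\|f_{n+1,n+1}-f_{n+1,n}\|\le\epsilon(1+\|f_{n+1,n}\|).
\]
For a map $G$ preserving $\gamma$, write $\varpi_G=\cL(Z,G(Z))$. Let $\mathcal G$ be the set of $C^\infty$ diffeomorphisms which preserve $\gamma$ and equal the identity outside a compact set.

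\begin{lemma}\label{steps}
(a) There are $\eta_1>0$ and $n_1$, not depending on $\varpi$, such that level $n\ge n_1$ can be fixed with error $r_n^{\eta_1}$ whenever $a_{n+1}=r_{n+1}^\beta$.

(b) Let $\varpi=\varpi_G$ with $G\in\mathcal G$, and let $\alpha<d/m-1$. There are $\eta_2>0$ and $n_2$, which may depend on $G$ and $\alpha$, such that level $n\ge n_2$ can be fixed with error $r_n^{\eta_2}$ whenever $a_{n+1}\ge r_{n+1}^\alpha$.
\end{lemma}

\pf{Lemma \ref{steps}} Partition $\R^d$ into cubes $K$ of side $r_n$, and write
\[
f_{n+1,n}=\sum_Kf_K,\qquad f_K=\int_{K\times\R^d}p^{n+1}_xq^n_y\,d\varpi .
\]
The mean of $f_{n+1,n}$ over level $n$ of $\Phi$ is $f_{n,n}$. The levels $n$ and above move points by less than $r_n$. So $f_K$ depends only on those $\xi_{n,z}$ with $z$ within $Cr_n$ of $K$, and a bounded number of classes suffices in Lemma \ref{conc}.

Both marginals of $\varpi$ are Gaussian. Hence every moment of $e^{|x|+|y|}$ under $\varpi$ has a bound not depending on $\varpi$. Lemma \ref{onepoint} then gives the decay and continuity hypotheses of Lemma \ref{conc}. For the decay, note that $p^{n+1}_xq^n_y$ vanishes unless $|s|+|t|\le C(1+|x|+|y|)$. It remains to bound $f_K$ by a positive power of $r_n$.

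In case (a), \eqref{pbound} and H\"older's inequality give, for each $\vartheta\in(0,1)$,
\[
f_K\le C_\vartheta\,a_{n+1}^{-2m}\gamma(K)^\vartheta\le C_\vartheta\,r_n^{\vartheta d-2m\beta}.
\]
The exponent is positive for $\vartheta$ close to one.

In case (b), the map $B\Psi_{<n}G$ is bi-Lipschitz, with a constant $C_G$ not depending on $n$. So the set of $x\in K$ with $|t-QB\Psi_{<n}G(x)|\le Ca_n$ has volume at most $C_Gr_n^{d-m}a_n^m$. The function $e^{C|x|+C|G(x)|}\gamma(x)$ is bounded. Therefore
\[
f_K\le C_G\,a_{n+1}^{-m}r_n^{d-m}\le C_G\,r_n^{d-m(1+\alpha)},
\]
and the exponent is again positive.

Lemma \ref{conc} now provides the coefficients of $\Phi$. Those of $\Psi$ are chosen in the same way, with cubes in the variable $y$ and with $G^{-1}$ in place of $G$.\done

If successive levels are fixed with errors $\epsilon_k$, then
\begin{equation}\label{total}
\|f_{n,n}-f_{n_0,n_0}\|\le\Big\{\exp\Big(2\sum_{k=n_0}^{n-1}\epsilon_k\Big)-1\Big\}(1+\|f_{n_0,n_0}\|).
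\end{equation}
If all levels are fixed and $\sum\epsilon_k<\infty$, the continuous functions $f_{n,n}$ converge uniformly. By Lemma \ref{det}(a), the laws which they describe converge weakly to that of $(PA\Phi(Z),QB\Psi(Z'))$, where $\Phi$ and $\Psi$ are now deterministic. So the uniform limit is the density of this vector, for every $P$ and $Q$.

\pf{Theorem \ref{every}} Take $\varpi=\cL(A^{-1}X,B^{-1}Y)$ and $a_n=r_n^\beta$. Fix all levels by Lemma \ref{steps}(a), and put $F_1=A\Phi A^{-1}$ and $F_2=B\Psi B^{-1}$. Since $f_{n_0,n_0}$ is bounded, so is the limit. By Lemma \ref{det} and (A1), $F_1$ and $F_2$ preserve $\mu$ and $\nu$, and they tend to the identity in $C^1$ as $n_0\to\infty$.\done

We use the following result of \citet{BG}. For $d\ge2$, every coupling of the uniform law on $(0,1)^d$ with itself is a weak limit of graph couplings of smooth volume preserving diffeomorphisms equal to the identity near the boundary. (The coupling is approximated by a permutation of small cubes, and each exchange of adjacent cubes by a smooth half turn.) Applying the normal quantile function to each coordinate shows that the $\varpi_G$, $G\in\mathcal G$, are weakly dense among the couplings of $\gamma$ with itself.

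\pf{Theorem \ref{invisible}(i)} Increasing $\alpha$ slightly, we may assume that it is not an integer. Choose $\beta\le\alpha$, and assume $\varepsilon<1$. Let $f_*(\theta)$ be the projected density of $\pi_*$. Let $\varpi_*$ be the image of $\pi_*$ under $(A^{-1},B^{-1})$. We choose $n_0$, then $G$, and then a level $N$.

\smallskip
\emph{Step 1.} As $n_0\to\infty$, the maps $A\Phi A^{-1}$ and $B\Psi B^{-1}$ tend to the identity in $C^1$, uniformly over the coefficients and the admissible sequences. By (A2), the density of the image of $\pi_*$ under these maps converges to that of $\pi_*$, uniformly after multiplication by $(1+|x|+|y|)^{2d-1}$. The fibres of $(P,Q)$ have dimension $2d-2m<2d-1$, so all projected densities converge uniformly. Average over the coefficients. We can then fix $n_0\ge n_1$ such that $\|f_{n_0,n_0}-f_*\|<\varepsilon/4$ for $\varpi=\varpi_*$ and every admissible sequence. We also require
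\begin{equation}\label{budget}
\Big\{\exp\Big(2\sum_{n\ge n_0}r_n^{\eta_1}\Big)-1\Big\}(2+\|f_*\|)<\varepsilon/4 .
\end{equation}

\emph{Step 2.} Consider the functions $(x,y)\mapsto p^{n_0}_x(P,s)q^{n_0}_y(Q,t)$, as $\theta$ and the admissible sequence vary. By Lemma \ref{onepoint}, they are locally equicontinuous and bounded by a fixed multiple of $e^{C|x|+C|y|}$. This bound is uniformly integrable over all couplings of $\gamma$ with itself. Hence $\varpi_*$ has a weakly open neighbourhood $\mathcal U$ among these couplings such that
\begin{equation}\label{start}
\|f_{n_0,n_0}-f_*\|<\varepsilon/2\quad\text{for all }\varpi\in\mathcal U\text{ and all admissible sequences.}
\end{equation}
Fix $G\in\mathcal G$ with $\varpi_G\in\mathcal U$.

\smallskip
\emph{Step 3.} Take $\varpi=\varpi_G$ and $N>\max(n_0,n_2)$. Put
\[
a_n=r_n^\beta\quad(n\le N),\qquad a_n=r_N^{\beta-\alpha}r_n^\alpha\quad(n>N).
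\]
This sequence is admissible, and $a_n\ge r_n^\alpha$. Fix the levels below $N$ by Lemma \ref{steps}(a), and the others by Lemma \ref{steps}(b). The sum of the latter errors tends to zero as $N\to\infty$. By \eqref{total}--\eqref{start}, the limiting density is within $\varepsilon$ of $f_*$ for large $N$. It is the projected density of $(X,F(X))$, where
\[
F=B\circ\Psi\circ G\circ\Phi^{-1}\circ A^{-1}.
\]
This map carries $\mu$ to $\nu$, and it is a $C^\alpha$ diffeomorphism by Lemma \ref{det}(c).\done

\subsection*{The smooth case}

Say that a smooth real function $\psi$ has \emph{stable decay} $\kappa\ge0$ at a point if there are a neighbourhood $U$, an integer $k$ and a constant $C$ such that
\[
\Big|\int e^{i\lambda\tilde\psi}\chi\Big|\le C\|\chi\|_{C^k}\lambda^{-\kappa},\qquad\lambda\ge1.
\]
Here $\tilde\psi$ is any smooth function sufficiently close to $\psi$ in $C^k(U)$, and $\chi$ is any smooth function supported in a fixed smaller neighbourhood. Decay $0$ always holds. By a finite covering and a partition of unity, if a compact family of functions has stable decay greater than $\kappa_0$ at every point of a compact set, the estimate holds there uniformly, with a single exponent greater than $\kappa_0$.

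We use three standard facts; see \citet[Chapter VIII]{Stein} and \citet[Section 7.7]{Hormander}.
\begin{enumerate}
\item[(S1)] A nonzero gradient gives stable decay of every order. A nonzero derivative of order $j\ge2$ gives stable decay $1/j$ (van der Corput's lemma).
\item[(S2)] Stable decay of the restriction to an affine subspace through the point gives the same stable decay of $\psi$ (Fubini's theorem).
\item[(S3)] At a critical point whose Hessian has rank $\varrho$, use orthogonal coordinates $(y,z)$ with $z$ in the kernel. Let $y(z)$ solve $\nabla_y\psi=0$, and call $g(z)=\psi(y(z),z)$ the reduced function. If $g$ has stable decay $\kappa$, then $\psi$ has stable decay $\kappa+\varrho/2$ (stationary phase with parameters).
\end{enumerate}
The cubic part of $g$ is the cubic part of $\psi$ on the kernel. The quartic part of $g$ is that of $\psi$ on the kernel, plus terms determined by lower derivatives.

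The next lemma is a weak form of the estimate of \citet{Duistermaat} for umbilic points. We give the scaling argument, since stability under perturbation is needed.

\begin{lemma}\label{umbilic}
Let $g$ be smooth near $0\in\R^2$, with vanishing first and second derivatives at $0$. If its cubic part $g_3$ is nonzero and has no repeated factor, then $g$ has stable decay greater than $1/2$ at $0$.
\end{lemma}

\pf{Lemma \ref{umbilic}} We have $|\nabla g_3(y)|\ge c|y|^2$, and the linear map $y\mapsto\nabla^2g_3(y)$ is injective. Call its range $\mathcal R$. Let $\tilde g$ be close to $g$. By the implicit function theorem, after a small translation $\nabla^2\tilde g(0)$ is orthogonal to $\mathcal R$. Put
\[
\sigma=\max\{|\nabla\tilde g(0)|^{1/2},\,|\nabla^2\tilde g(0)|,\,\lambda^{-1/3}\}.
\]
Fix a large constant $C_0$. On a dyadic annulus $|y|\asymp\rho\ge C_0\sigma$ within the small support of $\chi$, we have $|\nabla\tilde g|\ge c\rho^2$. One integration by parts bounds its contribution by $C\rho^2(\lambda\rho^3)^{-1}$. These contributions sum to at most $C\lambda^{-2/3}$. If $\sigma=\lambda^{-1/3}$, the remaining disc has area at most $C\lambda^{-2/3}$, and we are done.

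Otherwise $\sigma$ is small. On the rescaled disc, $\sigma^{-3}\{\tilde g(\sigma y)-\tilde g(0)\}$ is then close to a polynomial $h=h_1+h_2+g_3$. Here $h_j$ is homogeneous of degree $j$, $\nabla^2h_2\perp\mathcal R$ and $\max(|\nabla h_1|,|\nabla^2h_2|)=1$. These polynomials form a compact family.

At a critical point $y$ of $h$, the Hessian is nonzero. Indeed, a zero Hessian forces $h_2=0$ and $y=0$, and then $h_1=0$. If the Hessian has rank one, the reduced function is analytic and not constant. For otherwise the two partial derivatives of $h$ would vanish on a curve and share a factor. Their leading forms would then share a factor too, making $g_3$ have a repeated one.

By (S1), (S3) and compactness, the family has a common stable decay $\kappa\in(1/2,2/3]$ on the rescaled disc. That disc contributes at most $C\sigma^2(\lambda\sigma^3)^{-\kappa}\le C\lambda^{-\kappa}$.\done

For a $\Z^d$-periodic field $\Omega$ of antisymmetric matrices, let $\dv\Omega$ be its row-wise divergence. Let $S_\Omega$ be the time one flow of $\dv\Omega$.

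\begin{lemma}\label{seed}
Under condition (ii) of Theorem \ref{invisible}, there is a smooth $\Omega$ with the following property. For every $b\ne0$, the restriction of $b\cdot S_\Omega$ to any affine subspace of dimension $d-m$ has stable decay greater than $m$ at every point.
\end{lemma}

\pf{Lemma \ref{seed}} Let $\Omega$ range over the finite dimensional space $\mathcal O$ of antisymmetric matrices of trigonometric polynomials of degree at most five in each variable. For orthonormal $b,b'$ and $\Omega=H\,(b\otimes b'-b'\otimes b)$, we have $b\cdot\dv\Omega=\partial_{b'}H$. So $b\cdot\dv\Omega$ can have any Taylor polynomial of degree four at any point. By compactness, near $\Omega=0$, the map sending $\Omega$ to the derivatives of orders one to four of $b\cdot S_\Omega$ at $u$ is a submersion, for all $u$ and all unit $b$. The same holds for the derivatives along any subspace.

Suppose that a semialgebraic set of derivatives has codimension greater than the number of parameters (point, vector $b$ and, where relevant, subspace). Its preimage in the product of this neighbourhood with the parameter space has dimension less than $\dim\mathcal O$. Hence almost every small $\Omega$ avoids the set for all values of the parameters.

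If $d\ge4m+2\sqrt d$, apply this to the symmetric $d\times d$ matrices of rank at most $4m$. Their codimension is $(d-4m)(d-4m+1)/2>2d-1$, and $(u,b)$ has $2d-1$ parameters. So the Hessian of $b\cdot S_\Omega$ can be made to have rank at least $4m+1$ everywhere. On a subspace of codimension $m$ its rank is at least $2m+1$. Now (S1) and (S3) give decay $m+1/2$.

If $m=1$ and $d\ge5$, put $e=d-1\ge4$. The point, the vector $b$ and the hyperplane have $3e+1$ parameters in all. A vanishing gradient on the hyperplane imposes $e$ conditions. We can therefore exclude, at all critical points, any further condition of codimension greater than $2e+1$. We exclude the following three.
\begin{enumerate}
\item The Hessian is zero. The codimension is $e(e+1)/2$.
\item The Hessian has rank one, and the cubic part of the reduced function is $\ell^2\ell'$ for linear forms $\ell,\ell'$, possibly zero. The codimension is $e(e-1)/2+\binom{e+1}{3}-(2e-3)$.
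\item The Hessian has rank two, and the cubic and quartic parts of the reduced function vanish. The codimension is $(e-1)(e-2)/2+\binom e3+\binom{e+1}{4}$.
\end{enumerate}
For $e=4$ these numbers are $10$, $11$ and $12$. They exceed $2e+1$ for every $e\ge4$.

At a remaining critical point, rank at least three gives decay $3/2$, and rank two gives decay $1+1/4$. In rank one, the cubic part of the reduced function has no repeated factor. Its restriction to a generic plane has none either. Lemma \ref{umbilic}, (S2) and (S3) then give decay greater than one.\done

\pf{Theorem \ref{invisible}(ii)} Here too $d>2m$. Choose $n_0$, $\mathcal U$ and $G$ by Steps 1 and 2 above, and take $\Omega$ from Lemma \ref{seed}. From now on constants may depend on these choices, but not on $N$. Put $a_n=r_n^\beta$ for $n\le N$ and $a_n=0$ for $n>N$. Then $\Phi$ and $\Psi$ are smooth. Write $r=r_N$.

\smallskip
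\emph{Inserting the pattern.} Use the coordinates $u=x(1+|x|^2)/r$, with inverse $x=x(u)$, and put $\delta_u=r/(1+|x(u)|^2)$. For bounded $v$,
\begin{equation}\label{chart}
x(u+v)=x(u)+\delta_u\{L_uv+O(r)\}
\end{equation}
in every $C^k$ norm, uniformly in $u$. Here $L_u$ is symmetric with eigenvalues in $[1/3,1]$. Let $\rho$ be the density of $\gamma$ in the coordinates $u$. By \eqref{chart} and $\delta_u|x(u)|\le r$, each derivative of positive order of $\log\rho$ is uniformly $O(r)$.

Since $\Omega$ is antisymmetric, the flow of
\[
\rho^{-1}\dv(\rho\Omega)=\dv\Omega+\Omega\nabla\log\rho
\]
preserves $\rho$. Its time one map is $S_\Omega+O(r)$ in every $C^k$ norm. Let $S$ be this map in the coordinates $x$. It is a smooth diffeomorphism which preserves $\gamma$, moves points by at most $Cr$, and is bi-Lipschitz uniformly in $N$.

For large $N$ we have $\varpi=\varpi_{G\circ S}\in\mathcal U$. Fix the levels below $N$ by Lemma \ref{steps}(a), which does not depend on the coupling. By \eqref{total}--\eqref{start},
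\begin{equation}\label{penult}
\|f_{N,N}-f_*\|<3\varepsilon/4 .
\end{equation}
It remains to fix level $N$, after which no randomness is left to produce a density.

\smallskip
\emph{A deterministic bound.} Take a smooth compactly supported $\chi\ge0$ whose integer translates sum to one. Split $\rho$ into the pieces $\chi(\cdot-u)\rho$, $u\in\Z^d$. On the piece indexed by $u$, consider the rescaled maps
\begin{align*}
H_1(v)&=\delta_u^{-1}\{A\Phi(x(u+v))-A\Phi(x(u))\},\\
H_2(v)&=\delta_u^{-1}\{B\Psi GS(x(u+v))-B\Psi G(x(u))\}.
\end{align*}
For $j\ge2$, Lemma \ref{det}(b) gives $\delta_u^{j-1}\|\nabla^j\Phi\|_\infty\le C_jr^{\beta-1}$, and likewise for $\Psi$. The fixed maps $A$, $B$ and $G$ have bounded derivatives. By \eqref{chart} and periodicity,
\[
H_1(v)=L_1v+o(1),\qquad H_2(v)=L_2S_\Omega(v)+o(1)\qquad(N\to\infty)
\]
in every $C^k$ norm on bounded sets. The matrices $L_1,L_2$ lie in a fixed compact set of invertible matrices. The errors are uniform in $u$ and in all the coefficients.

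Use $w=H_1(v)$ as the variable. Divide the piece by $\rho(u)$ and take its image under $(PH_1,QH_2)$. The Fourier transform of this image in its second argument is
\[
\int_{Pw=s}\exp\{i\lambda\cdot QH_2(H_1^{-1}w)\}\,\tilde\chi(w)\,dw,\qquad\lambda\in\R^m,
\]
where $\tilde\chi$ has uniformly bounded support and derivatives. The phase, divided by $|\lambda|$, is a small perturbation of a function in Lemma \ref{seed}, up to a linear change of variables. These functions range over a compact family. So, for large $N$, the integral is at most $C(1+|\lambda|)^{-m-c}$. It is also Lipschitz in $(P,Q,s)$ with constant $C(1+|\lambda|)$. By Fourier inversion and interpolation of the two bounds, the image has a density which is uniformly bounded and uniformly H\"older in $(P,Q,s,t)$.

Undo the rescaling. The piece contributes a density at most $C\rho(u)\delta_u^{-2m}$ to the law of $(PA\Phi(Z),QB\Psi GS(Z))$. This density vanishes unless $|s|+|t|\le C(1+|x(u)|)$. Its H\"older constant in $\theta$ is at most $C\rho(u)\{(1+|x(u)|)/r\}^C$.

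\smallskip
\emph{Fixing the last level.} Partition $\R^d$ into cubes $K$ of side $r$. Let $f_K$ be the sum of the contributions with $x(u)\in K$, and let $K^+$ be the $Cr$-neighbourhood of $K$. Then
\[
f_K\le Cr^{-2m}\int_{K^+}(1+|x|^2)^{2m}\gamma(x)\,dx\le Cr^{d-2m}.
\]
Since $\gamma$ has all moments, $f=\sum_Kf_K$ also satisfies the decay and continuity hypotheses of Lemma \ref{conc}.

The term $f_K$ depends only on the level $N$ coefficients of $\Phi$ within $Cr$ of $K$, and on those of $\Psi$ within $Cr$ of $GS(K)$. As $GS$ is uniformly bi-Lipschitz, a bounded number of classes suffices. The mean of $f$ over both sets of coefficients is $f_{N,N}$, because both are continuous densities of the same law. By Lemma \ref{conc}, for large $N$ some values of the coefficients give $\|f-f_{N,N}\|<\varepsilon/4$. In view of \eqref{penult}, the $C^\infty$ diffeomorphism
\[
F=B\circ\Psi\circ G\circ S\circ\Phi^{-1}\circ A^{-1}
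\]
has the required properties.\done

\subsection*{Infinite dimension and mutual information}

\pf{Theorem \ref{hilbert}} Given $|g_1|,\dots,|g_k|$, the blocks are independent and rotation invariant. So $(Rg_j)$ has the law of $(g_j)$. The block norms are unchanged, and thus $R$ and then $X$ can be recovered from $Y_M$. If the ratios $\lambda_i/\lambda_{i+1}$ are bounded, rotating the standardized blocks by $R$ is a bounded operator on $\cH$, norm continuous in $R$. Since $R$ is continuous in finitely many coordinates, $F$ and its inverse are continuous.

For square summable sequences $a=(a_j)$ and $b=(b_j)$ in $\R^M$, put
\[
\varphi_M(a,b)=E\exp\Big\{i\sum_j(a_j\cdot g_j+b_j\cdot Rg_j)\Big\},\qquad\zeta^2=|a|^2+|b|^2 .
\]
The characteristic function of two standardized projections is the restriction of $\varphi_M$ to a subspace isometric to $\R^{2m}$. Let $p=m+1$. By Fourier inversion, it suffices to prove two claims: $|\varphi_M|\le C(1+\zeta^2)^{-p}$ for all large $M$, and $\varphi_M-e^{-\zeta^2/2}\to0$ uniformly for bounded $\zeta$.

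Let $U$ be one coordinate of a uniform unit vector in $\R^M$, and let $J_M(t)=E\cos(t\sqrt MU)$. With $c_j=a_j+R^\top b_j$ and $\tau_j=|g_j|/\sqrt M$,
\begin{equation}\label{cf}
\varphi_M(a,b)=E\Big[\prod_{j\le k}J_M(\tau_j|c_j|)\prod_{j>k}e^{-|c_j|^2/2}\Big].
\end{equation}
The density of $\sqrt MU$ is proportional to $(1-x^2/M)_+^{(M-3)/2}$. It converges to the normal density in $L_1$, together with its first $2p$ derivatives. Also $J_M(t)=1-t^2/2+O(t^4)$ uniformly in $M$. It follows that, for a small fixed $c$ and all large $M$,
\begin{equation}\label{J}
|J_M(t)|\le(1+ct^2)^{-p},\qquad\text{and}\qquad\sup_{t>0}t^{-2}|J_M(t)-e^{-t^2/2}|\to0 .
\end{equation}

Write $\sum_j|c_j|^2=\zeta^2+2|a||b|V$. Here $V$ is a combination of variables distributed as $U$, with nonnegative weights $|a_j||b_j|/(|a||b|)$ of sum at most one; put $V=0$ if $|a||b|=0$. By convexity, for large $M$,
\[
EV^2\le1/M,\qquad E(1-|V|)^{-2p}\le E(1-|U|)^{-2p}\le C.
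\]
Let $\tau_*=\min(1,\tau_1,\dots,\tau_k)$. Since $k\le M^2$, chi-squared tail bounds give $E\tau_*^{-4p}\le C$ for large $M$, and $\max_{j\le k}|\tau_j-1|\to0$ in probability.

Using $\prod(1+x_j)\ge1+\sum x_j$ in \eqref{cf}, and then the Cauchy--Schwarz inequality, we get
\[
|\varphi_M|\le E\{1+c\tau_*^2(1-|V|)\zeta^2\}^{-p}\le C(1+\zeta^2)^{-p}.
\]
This is the first claim. By \eqref{J}, the product in \eqref{cf} differs from $\exp(-\sum|c_j|^2/2)$ by at most $o_P(1)\sum|c_j|^2$, uniformly in $a$ and $b$. Both quantities are bounded by one. Together with $EV^2\le1/M$, this proves the second claim.\done

\pf{Corollary \ref{MI}} Let $(U,V)$ have standard normal marginals on $\R^m$ and a density $f$ with $\|f-\phi\|_\infty\le\tau$, where $\phi$ is the standard normal density on $\R^{2m}$. Then
\[
I(U;V)\le E\log\{1+\tau/\phi(U,V)\}\le4\tau^{1/4}E\,\phi(U,V)^{-1/4}\le C_m\tau^{1/4}.
\]
The last step uses the Cauchy--Schwarz inequality and $Ee^{|U|^2/4}<\infty$. Apply Theorem \ref{invisible} with $\pi_*=\gamma\otimes\gamma$, or Theorem \ref{hilbert}. In the second case, note that standardizing the projections does not change their mutual information.\done

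\begin{thebibliography}{}

\bibitem[Bhar and Dhar(2023)]{BD}
Bhar, S. and Dhar, S.~S. (2023). Testing independence of infinite dimensional random elements: a sup-norm approach. arXiv:2301.00375.

\bibitem[Brenier and Gangbo(2003)]{BG}
Brenier, Y. and Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. {\em Calculus of Variations and Partial Differential Equations}, 16:147--164.

\bibitem[B\"ucher and Dette(2024)]{BuD}
B\"ucher, A. and Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv preprint.

\bibitem[Chatterjee(2021)]{Chatterjee}
Chatterjee, S. (2021). A new coefficient of correlation. {\em Journal of the American Statistical Association}, 116:2009--2022.

\bibitem[Dette et~al.(2013)]{DSS}
Dette, H., Siburg, K.~F., and Stoimenov, P.~A. (2013). A copula-based non-parametric measure of regression dependence. {\em Scandinavian Journal of Statistics}, 40:21--41.

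\bibitem[Diaconis and Forrester(2017)]{DFo}
Diaconis, P. and Forrester, P.~J. (2017). Hurwitz and the origins of random matrix theory in mathematics. {\em Random Matrices: Theory and Applications}, 6:1730001.

\bibitem[Diaconis and Freedman(1987)]{DF}
Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 23:397--423.

\bibitem[Duistermaat(1974)]{Duistermaat}
Duistermaat, J.~J. (1974). Oscillatory integrals, Lagrange immersions and unfolding of singularities. {\em Communications on Pure and Applied Mathematics}, 27:207--281.

\bibitem[Ekstr\"om(2016)]{Ekstrom}
Ekstr\"om, F. (2016). Fourier dimension of random images. {\em Arkiv f\"or Matematik}, 54:455--471.

\bibitem[Goldfeld and Greenewald(2021)]{GG}
Goldfeld, Z. and Greenewald, K. (2021). Sliced mutual information: a scalable measure of statistical dependence. arXiv:2110.05279.

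\bibitem[H\"ormander(1983)]{Hormander}
H\"ormander, L. (1983). {\em The Analysis of Linear Partial Differential Operators I}. Springer.

\bibitem[H\"ormann and Strenger(2024)]{HS}
H\"ormann, S. and Strenger, D. (2024). Azadkia--Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732.

\bibitem[Kaufman(1968)]{Kaufman}
Kaufman, R. (1968). On Hausdorff dimension of projections. {\em Mathematika}, 15:153--155.

\bibitem[Kimeldorf and Sampson(1978)]{KS}
Kimeldorf, G. and Sampson, A.~R. (1978). Monotone dependence. {\em The Annals of Statistics}, 6:895--903.

\bibitem[Moser(1965)]{Moser}
Moser, J. (1965). On the volume elements on a manifold. {\em Transactions of the American Mathematical Society}, 120:286--294.

\bibitem[Nash(1954)]{Nash}
Nash, J. (1954). $C^1$ isometric imbeddings. {\em Annals of Mathematics}, 60:383--396.

\bibitem[Peres and Rams(2016)]{PR}
Peres, Y. and Rams, M. (2016). Projections of the natural measure for percolation fractals. {\em Israel Journal of Mathematics}, 214:539--552.

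\bibitem[R\'enyi(1959)]{Renyi}
R\'enyi, A. (1959). On measures of dependence. {\em Acta Mathematica Academiae Scientiarum Hungaricae}, 10:441--451.

\bibitem[Semenenko et~al.(2025)]{Semenenko}
Semenenko, A., Butakov, I., Frolov, A., and Oseledets, I. (2025). Curse of slicing: why sliced mutual information is a deceptive measure of statistical dependence. arXiv:2506.04053.

\bibitem[Shmerkin and Suomala(2018)]{SS}
Shmerkin, P. and Suomala, V. (2018). Spatially independent martingales, intersections, and applications. {\em Memoirs of the American Mathematical Society}, 251(1195).

\bibitem[\v{S}id\'ak(1967)]{Sidak}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. {\em Journal of the American Statistical Association}, 62:626--633.

\bibitem[Stein(1993)]{Stein}
Stein, E.~M. (1993). {\em Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.

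\bibitem[Tsur et~al.(2023)]{TGG}
Tsur, D., Goldfeld, Z., and Greenewald, K. (2023). Max-sliced mutual information. arXiv:2309.16200.

\end{thebibliography}

\end{document}
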